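# Compressed sensing with ℓ₀-norm: an overlap gap throughout the hard phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noiseless compressed sensing with Gaussian measurements, there is a range of compression rates where a Gauss-Bernoulli signal is determined by the data but Bayes-optimal message passing cannot find it. We prove that ℓ₀-based reconstruction has an overlap gap in this whole range. For every regularization strength, a band of distances to the signal is extensively more costly than some configuration farther away. The band can be placed beyond any error smaller than that of Bayes-optimal message passing. For small regularization, the signal is a low-cost configuration on the other side of the band. We prove the same barrier in the quenched Franz–Parisi potential of every product measure restricted to a ball, at every positive temperature, for i.i.d. signals with or without noise. The first part of the proof constructs a hyperplane that is a barrier for all these landscapes. The second part shows that, at fixed distance from the signal, low-cost configurations cannot lie on both sides of it.

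## I. Introduction

Compressed sensing asks for a sparse vector $x_o\in\mathbb R^N$ given $M=\alpha N$ linear measurements $y=Fx_o$. If $F$ is Gaussian and a fraction $\rho_o$ of the entries are non-zero, the sparsest solution is the signal as soon as $\alpha>\rho_o$. Known efficient methods need more measurements. For Gauss-Bernoulli signals the best of them is Bayes-optimal approximate message passing (AMP), which succeeds above a rate $\alpha_{\rm BO}(\rho_o)$ [2]–[4]. The interval $\rho_o<\alpha<\alpha_{\rm BO}$ is called the hard phase.

Barbier, Lucibello, Saglietti, Krzakala and Zdeborová [1] studied the ℓ₀-penalized cost with the replica method. They found a branch of glassy states that stays away from the signal at high compression, and asked whether the hard phase can be connected to the overlap-gap property [5]. Gamarnik and Zadik [6] had proved this property for sublinear sparsity, below a small constant multiple of the algorithmic threshold. At linear sparsity, Stojnic [7] evaluated landscape thresholds numerically with lifted random duality theory. Celentano and Montanari [8] showed that a broad class of symmetric *convex* penalties cannot beat Bayes-optimal AMP. Annealed versions of the Franz–Parisi potential [9] have been related to low-degree hardness [10], [11]. The difficulty with the quenched ℓ₀ landscape is that one must compare two glassy ground-state energies, neither of which is explicit.

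We obtain two kinds of results. First, the ℓ₀ cost has a gap in the distance to the signal at every rate of the hard phase and every regularization strength (Theorem 1). An analogous free-energy barrier holds for product measures on a ball (Theorem 2). Second, on a fixed ball, one hyperplane is a barrier for every data-independent penalty or reference measure (Theorem 3). At zero temperature this barrier is strict for configurations with non-vanishing residual. We assume no replica Ansatz, and we make no claim above $\alpha_{\rm BO}$ in the noiseless case.

The proof uses Gaussian conditioning and a stationary iteration as in Bolthausen [12] and [4]. Replacing the true model by one with a planted fixed point is an idea used, with a different proof, by Huang [13]. Our interpolation follows Guerra and Toninelli [14], one constraint at a time as in [15], and relies on Panchenko's ultrametricity theorem [16]. Free energies of related perceptron models were recently determined in [17], but no formula for the limit is needed here.

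## II. The model

Let $y=Fx_o+\sigma w$ with $\sigma\ge0$. The matrix $F$ has $M=\lfloor\alpha N\rfloor$ rows and i.i.d. $\mathcal N(0,1/N)$ entries, and $w$ is standard Gaussian. The entries of $x_o$ are i.i.d. copies of a variable $X$ with finite positive variance. These three objects are independent. The setting of [1] is
$$\sigma=0,\qquad X\sim(1-\rho_o)\delta_0+\rho_o\,\mathcal N(0,1).\tag{1}$$
For vectors of any length we write $\langle a,b\rangle=a\cdot b/N$ and $\|a\|=\|a\|_2/\sqrt N$. The residual and the error are
$$e(x)=\|y-Fx\|^2,\qquad D(x)=\|x-x_o\|^2 .$$
"Whp" means with probability tending to one as $N\to\infty$. Random $o(1)$ terms tend to zero in probability.

Let $\mathrm{mmse}(s)$ be the minimal mean squared error for estimating $X$ from $sX+\sqrt s\,Z$, with $Z$ an independent standard Gaussian. Set
$$s_*=\inf\{s>0:\ s(\sigma^2+\mathrm{mmse}(s))>\alpha\},\qquad E_*=\mathrm{mmse}(s_*).$$
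Apart from tangencies of the state evolution, $E_*$ is the limiting error of Bayes-optimal AMP. **We assume throughout that $s_*<\infty$**, so that $E_*>0$. This always holds if $\sigma>0$. If $\sigma=0$, it means
$$\alpha<\alpha_{\rm BO}:=\sup_s s\,\mathrm{mmse}(s)\le1 .$$
We fix an arbitrary $\eta\in(0,E_*/2)$.

**Theorem 1 (overlap gap).** *Assume (1) and $0<\rho_o<\alpha<\alpha_{\rm BO}$. Let $\mathcal L$ be one of the following costs:*

- *$\|y-Fx\|_2^2+\lambda\|x\|_0$ on $\mathbb R^N$, with any $\lambda>0$;*
- *$\|y-Fx\|_2^2$ on $\{\|x\|_0\le kN\}$, with any $0<k<\alpha$.*

*There are constants $\ell$, $c>0$ and $D_2>D_1>E_*-\eta$ such that whp:*

1. *every $x$ with $D_1\le D(x)\le D_2$ has $\mathcal L(x)\ge(\ell+c)N$;*
2. *some $x$ with $D(x)>D_2$ has $\mathcal L(x)\le\ell N$;*
3. *if $\lambda$ is below a positive constant $\lambda_1(\alpha,\rho_o)$, or if $k\ge\rho_o$, some $x$ with $D(x)=o(1)$ has $\mathcal L(x)\le\ell N$.*

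Thus, for each $\lambda$, either the ℓ₀ estimator has error above $E_*-\eta$, or the sublevel set $\{\mathcal L\le\ell N\}$ has points on both sides of a forbidden band of distances.

To state the general results, fix $K$ and let $\mathbb B=\{x\in\mathbb R^N:\|x\|\le K\}$. A *landscape* is a deterministic sequence, indexed by $N$, of one of two types.

- At $\beta=\infty$, it is a Borel penalty $R_N:\mathbb B\to[0,\infty]$, not identically infinite.
- At a fixed $\beta\in(0,\infty)$, it is a non-zero measure $\nu_N$ on $\mathbb B$ of mass at most one.

For a function $f$ and a set $S\subset\mathbb B$, the free energy is, respectively,
$$\mathsf F(f;S)=\inf_S\Big[f+\frac{R_N}N\Big],\qquad \mathsf F(f;S)=-\frac1{\beta N}\log\int_Se^{-\beta Nf}\,d\nu_N .$$
We abbreviate $\mathsf F(S)=\mathsf F(e;S)$. The free energy of a union of boundedly many sets is the minimum of their free energies, up to $O(1/N)$.

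A landscape is *extensive* if it is invariant under permutations of the coordinates and
$$R_{n+n'}(x,x')\le R_n(x)+R_{n'}(x'),\qquad\text{respectively}\qquad\nu_{n+n'}\ge\nu_n\otimes\nu_{n'} .$$
Separable penalties, cardinality constraints and product measures, each restricted to $\mathbb B$, have this property.

**Theorem 2 (Franz–Parisi barrier).** *Consider an extensive landscape. If $\beta=\infty$, assume that for some $r>0$, whp, $e(x)\ge r$ whenever $R_N(x)<\infty$ and $D(x)\ge E_*/2$. Then there are constants $\ell$, $c>0$ and $D_2>D_1>E_*-\eta$ such that whp*
$$\mathsf F(D>D_2)\le\ell,\qquad \mathsf F(D_1\le D\le D_2)\ge\ell+c .$$

The band $[D_1,D_2]$ depends on the landscape. It comes from a barrier that does not.

**Theorem 3 (a common barrier).** *There are $\epsilon,c>0$ and a random vector $v$, defined on an extension of the probability space and not depending on the landscape, with the following properties. The entries of $v$ are i.i.d., centered and square-integrable. Put*
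$$U=\{x\in\mathbb B:\langle v,x\rangle<\epsilon\},\qquad W=\{x\in\mathbb B:\epsilon\le\langle v,x\rangle\le3\epsilon\}.$$
*Whp, $D>E_*-\eta$ on $U\cup W$. Moreover, for each landscape, extensive or not:*

1. *if $\beta<\infty$, then whp $\mathsf F(W)\ge\mathsf F(U)+c/\beta$;*
2. *if $\beta=\infty$, then $\mathsf F(W)\ge\mathsf F(U)-o(1)$, and for each $r>0$ there is $c_r>0$ such that whp $\mathsf F(W\cap\{e\ge r\})\ge\mathsf F(U)+c_r$.*

The vector $v$ is the error of an AMP-like iteration in which the signal is slightly amplified.

## III. Analysis near the message-passing fixed point

In this section we prove Theorem 3. We show that each slice of $W$ looks like a landscape that is conditionally independent of $v$. A less noisy copy of that landscape is then found inside $U$.

Constants $C$ do not depend on $N$ or on the small parameter $\delta$. The standard concentration and comparison inequalities that we use are in [18].

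### A. Two elementary tools

**Lemma 1.** *(a) Let a σ-field $\mathcal G$ determine $f$, $S$ and a vector $x'$ whose norm is bounded whp. Let $\zeta\in\mathbb R^N$ have identically distributed square-integrable entries, which are independent and centered given $\mathcal G$. Adding the constraint $|\langle\zeta,x-x'\rangle|\le\delta$ to $S$ changes $\mathsf F(f;S)$ by $o(1)$.*

*(b) Let $Y$ consist of $N$ i.i.d. square-integrable labels in a fixed Euclidean space. Let $G$ be an independent matrix with i.i.d. $\mathcal N(0,1/N)$ entries. If a set of pairs $(Y',G')$ has probability bounded away from zero, then whp it contains a pair with $\|Y-Y'\|+\|G-G'\|_{\rm op}\le\delta$.*

*Proof.* (a) Let $x$ be a Gibbs sample or a measurable near-minimizer. The conditional variance of $\langle\zeta,x-x'\rangle$ is at most $C\max_i\mathbb E[\zeta_i^2|\mathcal G]/N=o(1)$.

(b) Choose $B$ so that whp the labels larger than $B$ contribute at most $\delta^2/16$ to $\|Y\|^2$. Keep the $Y'$ with this property whose section has Gaussian measure bounded below. They have probability bounded below. By Hamming concentration, whp $Y$ differs from one of them in at most $N^{2/3}$ labels, so $\|Y-Y'\|\le\delta/2+o(1)$. Gaussian concentration then provides $G'$. ∎

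### B. Exposing rows of the matrix

The function $s\mapsto s-\alpha/(\sigma^2+\mathrm{mmse}(s))$ vanishes at $s_*$ and is positive at points arbitrarily close to its right. By the mean value theorem, we can fix $s$ near $s_*$ where both this function and its derivative are positive.

Let $z=sX+\sqrt s Z$, $\varphi(z)=\mathbb E[X|z]$, $E=\mathrm{mmse}(s)$ and $\Delta=\sigma^2+E$. Since $\mathrm{mmse}'(s)=-\mathbb E\varphi'(z)^2$ [19], we have
$$s\Delta>\alpha,\qquad\alpha\,\mathbb E\varphi'(z)^2<\Delta^2,\qquad E>E_*-\eta .$$
For an angle $\theta\in(0,0.1)$, put
$$\kappa=\frac{\sqrt{\alpha/\Delta}}{\cos^2\theta},\qquad\gamma^2=\frac{\kappa^2\,\mathbb E\varphi'(z)^2}\Delta,\qquad\tau=\frac{1-\cos\theta}{16},\qquad\epsilon=4\tau\Delta .$$
Fix $\theta$ so small that $3\epsilon<E$ and
$$\kappa^2<s,\qquad64K\theta\le\sqrt\Delta\,(1-\gamma),\qquad(E-3\epsilon)^2/E>E_*-\eta .\tag{2}$$
Let $\kappa'=\sqrt{s-\kappa^2}$, and let $\zeta$ be a standard Gaussian independent of $X$. For a standard Gaussian $g$ independent of $(X,\zeta)$ and an angle $\vartheta$, define
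$$v(g)=X-\varphi(sX+\kappa g+\kappa'\zeta),\qquad u_\vartheta(g)=\Big(\frac{v(g)\cos\vartheta}{\sqrt\Delta},\ \frac{\sigma\cos\vartheta}{\sqrt\Delta},\ \sin\vartheta\Big).$$
Then $u_\vartheta(g)$ is a unit vector of $\mathcal H=L^2\oplus\mathbb R^2$. For jointly Gaussian $g,g'$ with correlation $\varrho$, the Hermite expansion and the inequality $1-\varrho^j\le j(1-\varrho)$ give
$$\|v(g)-v(g')\|\le\gamma\sqrt\Delta\,\|g-g'\|,\qquad\|u_\vartheta(g)-u_{\vartheta'}(g')\|\le\gamma\|g-g'\|+|\vartheta-\vartheta'|.\tag{3}$$

Take a finite set of angles containing $\theta$. Define recursively a centered Gaussian family $(g_j^\vartheta)$, independent of $(X,\zeta)$. All $g_0^\vartheta$ equal one standard Gaussian $g_0$, independent of the later variables, and
$$u_j^\vartheta=u_\vartheta(g_j^\vartheta),\qquad\mathbb E\,g_{i+1}^\vartheta g_{j+1}^{\vartheta'}=\langle u_i^\vartheta,u_j^{\vartheta'}\rangle_{\mathcal H}.$$
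The map $J:u_j^\vartheta\mapsto g_{j+1}^\vartheta$ extends to a linear isometry on the closed span of the $u_j^\vartheta$. By (3) the sequences converge, $Ju_\infty^\vartheta=g_\infty^\vartheta$, and
$$\|g_j^\vartheta-g_\infty^\vartheta\|\le2\gamma^j,\qquad\|g_j^\vartheta-g_j^{\vartheta'}\|\le\frac{|\vartheta-\vartheta'|}{1-\gamma}.\tag{4}$$

Take $N$ independent copies of these variables, the copies of $X$ being $x_o$. We identify $(f,a,b)\in\mathcal H$ with the vector $(f_1,\dots,f_N,a\sqrt N,b\sqrt N)$. Vectors of $\mathbb R^N$ are padded with two zeros when needed. Empirical inner products converge to those of $\mathcal H$.

Let $\bar x=(x_o-x,\sigma\sqrt N,0)$. For a finite-dimensional subspace $\mathcal E$ of the domain of $J$, with orthonormal basis $(n_j)$, define
$$Q_{\mathcal E}(x)=\sum_j\langle\sqrt\alpha\,n_j+Jn_j,\bar x\rangle^2+\Big\|G\Big(\bar x-\sum_j\langle n_j,\bar x\rangle n_j\Big)\Big\|^2 .\tag{5}$$
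Here $G$ is an independent matrix with $M-\dim\mathcal E$ rows and i.i.d. $\mathcal N(0,1/N)$ entries. Expression (5) does not depend on the basis. The true residual $e$ is $Q_{\{0\}}$, with $G$ made of $F$, the column $w/\sqrt N$ and one unused column. Let $\mathcal F(\mathcal E)=\sigma(X,\zeta,g_0,J\mathcal E)$.

**Lemma 2.** *Let $\mathcal E'=\mathcal E\oplus\mathbb Rn$, and suppose that all elements of $\mathcal E'$ are $\mathcal F(\mathcal E)$-measurable. The two models can be coupled, with the same samples of the $\mathcal F(\mathcal E)$-measurable variables, so that $\sup_{\mathbb B}|Q_{\mathcal E}-Q_{\mathcal E'}|=o(1)$.*

*Proof.* Take $n$ of unit norm and orthogonal to $\mathcal E$, and condition on those samples. Rotate the rows of $G$ so that $Gn$ points along the first axis. The restriction of $G$ to $n^\perp$ is independent of $Gn$, and $\|Gn\|\to\sqrt\alpha$.

Hence, up to $o(1)$ in operator norm, the first row becomes $(\sqrt\alpha\,n+g)/\sqrt N$ and the others become $G'P_{n^\perp}$. Here $g$ is a fresh standard Gaussian vector and $G'$ a fresh matrix. Since $Jn$ is independent of $\mathcal F(\mathcal E)$, we may take $g$ as its sample. Both $n$ and $g$ are asymptotically orthogonal to the basis of $\mathcal E$, which gives (5) for $\mathcal E'$. ∎

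Put
$$\mathcal A_j^\vartheta=\mathrm{span}(u_0^\vartheta,\dots,u_j^\vartheta),\qquad t_j^\vartheta(x)=\langle v(g_j^\vartheta),x\rangle/\Delta .$$
Fix $T$ with $4K\gamma^T<\tau\sqrt\Delta$. By (3) and (4), whp $|t_T^\vartheta-t_\infty^\vartheta|\le\tau/2$ on $\mathbb B$.

Repeated use of Lemma 2 couples the true model with $Q_{\mathcal A_T^\theta}$. **The vector of Theorem 3 is $v=v(g_T^\theta)$ in this coupling.** We have $\langle v,x_o\rangle\to E$ and $\|v\|^2\to E$. The Cauchy–Schwarz inequality gives, uniformly on $\mathbb B$,
$$\sqrt{D(x)}\ge\frac{E-\langle v,x\rangle}{\sqrt E}-o(1).\tag{6}$$
With (2), this proves the bound on $D$ in Theorem 3.

### C. Reduction to a single row

Fix $\vartheta$ and drop it from the notation. Let $Q^\circ=Q_{\mathbb Ru_\infty}$. This model has one exposed row, whose direction $u_\infty=u(g_\infty)$ depends on the row itself. Lemma 2 therefore does not connect it to the true model. Nevertheless, the free energies agree.

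**Lemma 3.** *Let $I$ be an interval and $I^+$ its $\tau$-neighborhood. Let $f_N$ be deterministic, $\delta>0$, and $\chi$ nondecreasing and 1-Lipschitz.*

*(a) If whp $\mathsf F(\chi(Q^\circ);t_\infty\in I^+)\ge f_N$, then whp $\mathsf F(\chi(Q_{\mathcal A_T});t_T\in I)\ge f_N-\delta$.*

*(b) If whp $\mathsf F(Q^\circ;t_\infty\in I)\le f_N$, then whp $\mathsf F(Q_{\mathcal A_T};t_T\in I^+)\le f_N+\delta$.*

*Proof.* Let $\mathcal B_j=\mathcal A_j+\mathbb Ru_\infty$. For $j\ge T$, Lemma 2 couples $Q_{\mathcal A_T}$ with $Q_{\mathcal A_j}$, and $Q^\circ$ with $Q_{\mathcal B_j}$. If $\mathcal A_j=\mathcal B_j$ for some $j$, we are done.

Otherwise let $n^j$ be a unit vector of $\mathcal B_j\ominus\mathcal A_j$, and let $\bar n^j=\mathbb E[n^j|\mathcal F(\mathcal A_j)]$. The vector $n^j$ lies in the closure of $\bigcup_i\mathcal A_i$ and is orthogonal to $\mathcal A_j$. Hence $n^j\to0$ weakly. The same holds for $\bar n^j$, because the conditional expectations converge strongly as operators.

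For any $q$, we can thus choose $q$ indices $j\ge T$ such that, in each of these two families, distinct vectors have inner product at most $1/q$ in absolute value. Both Gram matrices then have norm at most 2. For $q$ large, whp $\mathbb B$ is covered by the sets $\bar S_j=\{|\langle\bar n^j,\bar x\rangle|\le\delta\}$. It is also covered by the sets $S_j=\{|\langle n^j,\bar x\rangle|\le\delta\}$.

(a) It suffices to treat each $\bar S_j$ in the model $Q_{\mathcal A_j}$. Draw the remaining variables independently of its matrix $G$. By Lemma 1(a), we may also impose
$$|\langle n^j-\bar n^j,\bar x\rangle|\le\delta,\qquad|\langle Jn^j,\bar x\rangle|\le\delta .$$
Build $Q_{\mathcal B_j}$ from $G$ with one row deleted. On the restricted set, $Q_{\mathcal A_j}\ge Q_{\mathcal B_j}-C\delta$ and $t_\infty\in I^+$. The hypothesis gives the lower bound $f_N-C\delta$.

(b) For some $j$, with probability at least $1/(2q)$,
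$$\mathsf F(Q_{\mathcal B_j};\{t_\infty\in I\}\cap S_j)\le f_N+\delta .$$
Drop the square associated with $n^j$ in (5), and add an independent row to $G$. By Lemma 1(a), this row costs $o(1)$. So $\mathsf F(Q_{\mathcal A_T};\operatorname{dist}(t_T,I)\le\tau/2)\le f_N+C\delta$ with probability bounded below. Lemma 1(b) upgrades this to a whp statement on $I^+$.

In both parts $\delta$ is arbitrary, so $C\delta$ can be replaced by $\delta$. ∎

### D. The decoupled energy

In the model $Q^\circ$, write $g=g_\infty$, $z=sx_o+\kappa g+\kappa'\zeta$, $\hat x=\varphi(z)$ and $v_\infty=x_o-\hat x$. The Gaussian vector $g^\perp=(\kappa'g-\kappa\zeta)/\sqrt s$ is independent of $(x_o,z)$. Set
$$h=g+\kappa v_\infty=\kappa\Big(\frac zs-\hat x\Big)+\frac{\kappa'}{\sqrt s}\,g^\perp,\qquad\phi(x)=(\hat x-x,\,0,\,d\sqrt N),$$
$$H_{a,d}(x)=(a-\langle h,x\rangle)^2+\|G\phi(x)\|^2 .$$
This energy is determined by $\mathcal G=\sigma(z,g^\perp,G)$, and its law does not depend on $\vartheta$. Given $\mathcal G$, the entries of $v_\infty$ are independent and centered. By Lemma 1(b), $\mathsf F(H_{a,d};\mathbb B)$ is within $o(1)$ of its median, which we call $f_N(a,d)$.

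**Lemma 4.** *(a) Let $0\le t\le(1-t)\sin\vartheta$, and put*
$$a=\sqrt{\alpha\Delta}\Big[(1-t)\cos\vartheta+\frac t{\cos^2\theta}\Big],\qquad d^2=\Delta\big[(1-t)^2\sin^2\vartheta-t^2\big].\tag{7}$$
*There is a coupling, with the same scalar samples, in which whp $|Q^\circ-H_{a,d}|\le C\delta$ on $\{|t_\infty-t|\le\delta\}$.*

*(b) If $0<d'\le d$, then $f_N(a,d')\le f_N(a,d)+o(1)$.*

*Proof.* (a) The following identities hold up to $C\delta$ on the slice. We have
$$\langle u_\infty,\bar x\rangle=\sqrt\Delta\,(1-t)\cos\vartheta,\qquad\langle g,\bar x\rangle=\kappa\Delta t-\langle h,x\rangle .$$
These identify the first square.

Consider the plane spanned by $(v_\infty,\sigma\sqrt N,0)$ and the last coordinate axis. The vectors $\bar x-\langle u_\infty,\bar x\rangle u_\infty$ and $\phi(x)$ have the same component orthogonal to this plane. Their components in the plane do not depend on $x$. The squared lengths of these components are $\Delta(1-t)^2\sin^2\vartheta$ and $\Delta t^2+d^2$, which are equal. So a rotation of the plane, independent of $x$ and $G$, maps one vector to the other. It can be absorbed into $G$.

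(b) Rotate the last column of $G$ onto the first axis. This gives
$$\|G\phi\|^2=(\sqrt\alpha\,d+\langle g',\hat x-x\rangle)^2+\|G'(\hat x-x)\|^2+o(1),$$
with $g'$ and $G'$ independent and Gaussian. Let $\varrho=d'/d$. Represent the model with $d'$ using $\varrho g'+\sqrt{1-\varrho^2}\,g''$ in place of $g'$, where $g''$ is fresh. By Lemma 1(a), we may take $\langle g'',\hat x-x\rangle$ arbitrarily small. The square is then multiplied by $\varrho^2\le1$, up to an arbitrarily small error. ∎

The next lemma says that correlating with $v_\infty$ has a cost. At zero temperature we perturb the disorder, a device familiar from the study of chaos [20]. For $r>0$ and $c>0$, define
$$\chi(q)=q-\frac c\beta\quad(\beta<\infty),\qquad\chi(q)=q-c\min\Big\{1,\Big(\frac{2q}r-1\Big)_+\Big\}\quad(\beta=\infty).$$
In the second case we take $c\le r/2$, so that $\chi$ is nondecreasing and 1-Lipschitz.

**Lemma 5.** *Let $(a,d)$ lie in a fixed compact subset of $\mathbb R\times(0,\infty)$. There is $c>0$, independent of $(a,d)$, of $\beta$ and of the landscape, such that whp*
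$$\mathsf F(\chi(H_{a,d});t_\infty\ge2\tau)\ge\mathsf F(H_{a,d};\mathbb B).$$

*Proof.* Write $H=H_{a,d}$. Truncate the entries of $v_\infty$ at a large level and recenter them given $\mathcal G$. This gives $v'$ with bounded, conditionally independent and centered entries, such that whp $t_\infty(x)\ge2\tau$ implies $\langle v',x\rangle\ge\tau\Delta$.

If $\beta<\infty$, Hoeffding's inequality bounds the expected Gibbs mass of the latter set by $e^{-2cN}$, for some $c>0$. Markov's inequality concludes.

If $\beta=\infty$, consider the $\mathcal G$-measurable set
$$S=\{x:\ H(x)+R_N(x)/N\le\mathsf F(H;\mathbb B)+c,\ \ H(x)\ge r/2\}.$$
It suffices to prove that whp $\sup_S\langle v',x\rangle<\tau\Delta$. In what follows, $C$ does not depend on $c$.

Replace $(g^\perp,G)$ by $\sqrt{1-c}\,(g^\perp,G)+\sqrt c\,(g'',G'')$, using independent copies. The function $H$ changes by $-2\sqrt c\,\Psi+O(c)$, where
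$$\Psi(x)=\frac{\kappa'}{\sqrt s}\,r_0\langle g'',x\rangle-\langle r_1,G''\phi(x)\rangle,\qquad r_0=a-\langle h,x\rangle,\quad r_1=G\phi(x).$$
The minimum changes by $o(1)$, since its law is unchanged. Hence whp $\sup_S\Psi\le C\sqrt c$. By Gaussian concentration, the same bound holds for the conditional expectation of this supremum.

Add $r_0Z/\sqrt N$ to $\Psi$, with $Z$ a fresh standard Gaussian. This changes the bound by $o(1)$. The conditional variance of an increment between $x$ and $x'$, multiplied by $N$, is then
$$\frac{\kappa'^2}s\|r_0x-r_0'x'\|^2+(r_0-r_0')^2+\|r_1\otimes\phi-r_1'\otimes\phi'\|^2,$$
with the normalization $\|r_1\otimes\phi\|=\|r_1\|\|\phi\|$. The last term is at least $d^2\|r_1-r_1'\|^2$. By the triangle inequality, the sum is therefore at least $(r_0^2+\|r_1\|^2)\|x-x'\|^2/C$. On $S$, this is at least $r\|x-x'\|^2/(2C)$.

The Sudakov–Fernique inequality gives $\mathbb E[\sup_S\langle g'',x\rangle|\mathcal G]\le C\sqrt c$. Symmetrization and the contraction principle give the same bound with $v'$ in place of $g''$. The supremum is a convex $K/\sqrt N$-Lipschitz function of the bounded entries of $v'$, so it concentrates. Taking $c$ small concludes. ∎

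### E. Proof of Theorem 3

The set $W$ is $\{t_T^\theta\in[4\tau,12\tau]\}$. For $t\in[3\tau,13\tau]$, let $(a,d)$ be given by (7) at the angle $\theta$. Define a second angle $\vartheta=\vartheta(t)$ by
$$\cos\vartheta=(1-t)\cos\theta+\frac t{\cos^2\theta}.$$
Since $\theta<0.1$, we have $0\le\cos\vartheta-\cos\theta\le1.6\,\theta^2t$. Hence $\vartheta$ is well defined and $0\le\theta-\vartheta\le4\theta t$. Moreover, as $1-t\ge\cos\theta$,
$$\frac{d^2}\Delta-\sin^2\vartheta=2t\Big(\frac{1-t}{\cos\theta}-1\Big)+\frac{t^2}{\cos^4\theta}\ge0 .\tag{8}$$
So the slice $t$ at angle $\theta$ and the slice $0$ at angle $\vartheta$ have the same $a$. The second has the smaller noise $d'=\sqrt\Delta\sin\vartheta$, and $d'\ge\sqrt\Delta\sin(\theta/2)$.

Take a grid of mesh $\delta<\tau$ in $[3\tau,13\tau]$. Let $f_N$ be the minimum of $f_N(a,d')$ over the grid. Lemmas 4 and 5 give, at angle $\theta$ and whp,
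$$\mathsf F(\chi(Q^\circ);t_\infty\in[3\tau,13\tau])\ge f_N-C\delta .$$
By Lemma 3(a), whp
$$\mathsf F(\chi(e);W)\ge f_N-C\delta .\tag{9}$$

Now fix a grid point and work at its angle $\vartheta$. Lemma 4(a) with $t=0$, and Lemma 1(a) applied to $v_\infty$, give whp
$$\mathsf F(Q^\circ;|t_\infty^\vartheta|\le\tau)\le f_N(a,d')+C\delta .$$
By Lemma 3(b), the same bound holds for $\mathsf F(Q_{\mathcal A_T^\vartheta};|t_T^\vartheta|\le2\tau)$.

Extend the coupling that defines $v$ by exposing the spaces $\mathcal A_T^\vartheta$ for all grid angles. The law of the resulting model (5) does not depend on the order of exposure. So the last bound holds for $\mathsf F(e;|t_T^\vartheta|\le2\tau)$ in this coupling. By (2)–(4),
$$\sup_{\mathbb B}|t_T^\theta-t_T^\vartheta|\le\frac{4K\theta t}{\sqrt\Delta\,(1-\gamma)}+o(1)\le\tau+o(1).$$
Thus whp $\{|t_T^\vartheta|\le2\tau\}\subset U$ for every grid angle, and $\mathsf F(U)\le f_N+C\delta$.

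Together with (9), this gives $\mathsf F(\chi(e);W)\ge\mathsf F(U)-o(1)$. Both assertions follow from the definition of $\chi$, after halving $c$. ∎

## IV. Analysis at fixed distance from the signal

Theorem 3 alone does not give a gap in $D$. Low-cost configurations beyond $W$ could a priori occupy every distance up to those reached in $U$. We now exclude this for extensive landscapes.

### A. Gluing systems with the same radius

Fix $\hat\beta>0$. For a finite non-zero measure $\mu$ on a unit sphere, let
$$\mathcal Z(\mu,m)=\mathbb E\log\int\exp\Big(-\hat\beta\sum_{i\le m}(g_i\cdot p)^2\Big)\mu(dp),$$
where the $g_i$ are independent standard Gaussian vectors. By Jensen's inequality, one more row changes $\mathcal Z$ by at most $\hat\beta$. For a random variable $q\in[-1,1]$, let
$$V(q)=-\int_0^1\frac{\hat\beta\,du}{1+2\hat\beta\,(1-\mathbb E\max(u,q))}.\tag{10}$$
The function $\xi\mapsto-\hat\beta/(1+2\hat\beta\xi)$ is increasing and concave on $[0,\infty)$. Hence $V$ is concave in the random variable $q$, and also concave in its law.

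We use two results from [16, Ch. 2 and Thm. 3.2]. Let $\Xi=\sum_{k\ge1}2^{-k}a_k\Xi_k$, where the $\Xi_k$ are independent centered Gaussian fields with covariance $(p\cdot p')^k$.

- **Perturbation.** Tilt a possibly random measure $\mu$ by $e^{L\Xi}$, with $\Xi$ independent of $\mu$. Suppose that $L\to\infty$, and that $\log\mu(e^{L\Xi})$ has mean absolute deviation $o(L^2)$, uniformly over $a_k\in[0,3]$. Then the errors in the Ghirlanda–Guerra identities tend to zero on average over i.i.d. uniform $a_k\in[1,2]$.
- **Characterization.** An overlap array satisfying these identities is nonnegative and ultrametric. Its off-diagonal law is determined by the law of one overlap. It is a limit of arrays of finite Ruelle cascades.

**Lemma 6.** *Under the perturbation hypothesis, let $\mu'$ be the normalized tilted measure and let $p,p'$ be two samples from it. Then*
$$\mathbb E_a\Big|\mathbb E\log\mu'\big(e^{-\hat\beta(g\cdot p)^2}\big)-V(p\cdot p')\Big|\to0,$$
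*where the inner expectation and $V$ are taken at fixed $(a_k)$.*

*Proof.* Otherwise we can choose $(a_k)$ along a subsequence so that the difference stays away from zero while the overlap array converges to one satisfying the identities.

The $n$-th moment of $\mu'(e^{-\hat\beta(g\cdot p)^2})$ is the expectation of $\det(I+2\hat\beta\,\mathbf q)^{-1/2}$, where $\mathbf q$ is the $n\times n$ overlap matrix. Its logarithm is bounded in $L^2$, by Jensen's inequality. The expected logarithm is thus continuous in the law of the array. So is $V$, and it suffices to check equality for cascades, with the diagonal set to one.

Let $m(u)$ be the distribution function of the overlap. The cascade recursion gives the value $\Phi(0,0)$, where
$$\partial_u\Phi+\tfrac12\big(\partial_z^2\Phi+m(u)(\partial_z\Phi)^2\big)=0,\qquad\Phi(1,z)=-\hat\beta z^2 .$$
The solution is $\Phi=-A(u)z^2-\int_u^1A$, with $1/A(u)=1/\hat\beta+2\int_u^1m$. This gives (10). ∎

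**Lemma 7.** *For every $\hat\beta,\delta>0$ there is $n_0$ with the following property. Let $n_1,\dots,n_q\ge n_0$ have sum $N$, and let $\mu_1,\dots,\mu_q$ be finite non-zero measures on unit spheres. Let $\mu$ be the image of $\bigotimes_j\mu_j$ under $(p_j)_j\mapsto(\sqrt{n_j/N}\,p_j)_j$. Then*
$$\mathcal Z(\mu,\lfloor\alpha N\rfloor)\ge\sum_j\mathcal Z(\mu_j,\lfloor\alpha n_j\rfloor)-\delta N .$$

*Proof.* At time $u\in[0,1]$, use a Poisson number of rows of mean $u\alpha N$ acting on the whole vector. For each $j$, use a Poisson number of mean $(1-u)\alpha n_j$ acting on $p_j$.

Add independent perturbations of strength $L$ on each block, and of strength $N^{3/8}$ on the whole vector. At the endpoints, the expected log-partition function differs from the corresponding sum of $\mathcal Z$'s by at most
$$C\Big(qL^2+N^{3/4}+\hat\beta\sum_j\sqrt{n_j}\Big).$$

Let $\mu'$ be the interpolating Gibbs measure. The derivative in $u$ is $\alpha N$ times
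$$\mathbb E\log\mu'\big(e^{-\hat\beta(g\cdot p)^2}\big)-\sum_j\frac{n_j}N\,\mathbb E\log\mu'\big(e^{-\hat\beta(g\cdot p_j)^2}\big).\tag{11}$$
Condition on the existing rows and on all coefficients $a_k$. The errors below are averaged over these coefficients. They are uniform in the rows, because Lemma 6 holds for arbitrary sequences of measures.

For block $j$, condition also on the other perturbations. The remaining fluctuations are $O(L)$, so Lemma 6 applies once $L$ is a large constant. Concavity of $V$ in the law removes the extra conditioning. The $j$-th expectation in (11) is therefore at most $V(p_j\cdot p_j')+\delta$.

For the whole vector, all perturbations together give fluctuations $O(\sqrt N)=o(N^{3/4})$, provided $n_0\ge L^2$. For $n_0$ large, Lemma 6 bounds the first expectation below by $V(p\cdot p')-\delta$.

Finally, $p\cdot p'=\sum_j(n_j/N)\,p_j\cdot p_j'$. Concavity of $V$ in the random variable shows that (11) is at least $-2\delta$. Integrate in $u$, take $n_0$ large, and rename $\delta$. ∎

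### B. Convexity in one coordinate at a time

Lemma 7 requires all blocks to have the same radius. This is why we fix $D$, and why we mix only one overlap at a time.

Let $n_1,\dots,n_m$ now denote the Gram–Schmidt basis obtained from $u_0^\theta,\dots,u_T^\theta$, and let $\mathcal E_k=\mathrm{span}(n_1,\dots,n_k)$. Each $n_{k+1}$ is $\mathcal F(\mathcal E_k)$-measurable. In the coupling that defines $v$, set
$$\omega_k(x)=\big(D(x),\langle n_1,\bar x\rangle,\dots,\langle n_k,\bar x\rangle\big),\qquad0\le k\le m .$$
We have $\langle u_T^\theta,\bar x\rangle=(\Delta-\langle v,x\rangle)\cos\theta/\sqrt\Delta+o(1)$. So there is a deterministic affine function $\Lambda$ such that, uniformly on $\mathbb B$,
$$\langle v,x\rangle=\Lambda(\omega_m(x))+o(1).$$
Define
$$\Gamma_k(\omega)=\sup_{\delta>0}\ \inf\Big\{\ell:\ \limsup_N\mathbb P\big(\mathsf F(|\omega_k-\omega|\le\delta)\le\ell\big)>0\Big\}.$$
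This function is nonnegative, lower semicontinuous, and infinite outside a bounded set. Finite covers give two further properties. First,
$$\Gamma_k(\omega)=\min_b\Gamma_{k+1}(\omega,b).\tag{12}$$
Second, if $\Gamma_k>\ell$ on a closed set, then whp the configurations with $\omega_k$ in a small neighborhood of that set have free energy at least $\ell$.

**Lemma 8.** *Suppose that the landscape is extensive, and let $k<m$. For all $\omega$, $b^1$, $b^2$ and $\delta>0$, whp*
$$\mathsf F\Big(\Big|\omega_{k+1}-\Big(\omega,\frac{b^1+b^2}2\Big)\Big|\le\delta\Big)\le\frac{\Gamma_{k+1}(\omega,b^1)+\Gamma_{k+1}(\omega,b^2)}2+\delta .$$

*Proof.* Write $\omega=(D,b)$ with $b\in\mathbb R^k$. We may assume that $\ell_i=\Gamma_{k+1}(\omega,b^i)$ is finite for $i=1,2$. By Lemma 2, we can work with $Q_{\mathcal E_k}$. The label of a coordinate lists its samples of $X$, of $n_1,\dots,n_{k+1}$ and of $Jn_1,\dots,Jn_k$. Put
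$$\xi(x)=(\langle Jn_j,\bar x\rangle)_{j\le k},\qquad p(x)=\bar x-\sum_{j\le k}b_jn_j .$$
When $|\omega_k(x)-\omega|\le\delta$, we have
$$Q_{\mathcal E_k}=|\sqrt\alpha\,b+\xi|^2+\|Gp\|^2+O(\delta),\qquad\|p\|^2=D+\sigma^2-|b|^2+O(\delta).\tag{13}$$

*Step 1: two blocks.* Fix $i$. At arbitrarily large sizes $N_i$, with probability bounded below, the $\delta$-neighborhood of $(\omega,b^i)$ has free energy at most $\ell_i+\delta$. Partition the range of $\xi$ into finitely many cells. We may then also require $|\xi-\xi^i|\le\delta$ for a fixed $\xi^i$, at a further cost $\delta$.

Fix labels $Y^i$ for which this event has probability bounded below over $G$. Choose them with empirical law within $\delta$ of the label law in quadratic Wasserstein distance. Let $S^i$ be the resulting deterministic set of configurations. At size $N_i$, Gaussian concentration gives
$$\mathbb E_G\,\mathsf F(\|Gp\|^2;S^i)\le\ell_i-|\sqrt\alpha\,b+\xi^i|^2+C\delta .\tag{14}$$

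*Step 2: gluing.* For large $N$, concatenate $\lfloor N/(2N_i)\rfloor$ copies of block $i$, for $i=1,2$. On the boundedly many remaining coordinates, use a point where $R_1$ is finite, or the measure $\nu_1$. These coordinates, and boundedly many rows per block, are negligible.

The concatenated vectors $p$ have the same mutual scalar products as the vectors $p$ of the large system. By (13), padding each block with one coordinate puts all blocks on spheres of one normalized radius $\varrho>0$. It changes energies by $O(\sqrt\delta)$.

If $\beta<\infty$, apply Lemma 7 with $\hat\beta=\beta\varrho^2$ to the restrictions of $\nu_{N_i}$ to $S^i$.

If $\beta=\infty$, cover $S^i$ by at most $(C/\delta)^{N_i}$ cells of diameter $\delta$, and keep a near-minimizer of $R_{N_i}$ in each. Give these points the weights $e^{-\beta'R_{N_i}}$, where $\beta'=\delta^{-1}\log(C/\delta)$. Free energies at $\beta'$ and minima over these points differ by at most $\delta$, both in the blocks and in their product. Apply Lemma 7 with $\hat\beta=\beta'\varrho^2$.

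In both cases the $N_i$ are chosen after $\hat\beta$ and $\delta$. Extensivity and (14) show that the product set $S$ satisfies
$$\mathbb E_G\,\mathsf F(\|Gp\|^2;S)\le\frac12\sum_{i=1,2}\big(\ell_i-|\sqrt\alpha\,b+\xi^i|^2\big)+C\sqrt\delta .$$
On $S$, both $\omega_{k+1}$ and $\xi$ are within $C\delta$ of the averages of their block values. The first term in (13) is convex in $\xi$. With Gaussian concentration, this gives whp
$$\mathsf F(Q_{\mathcal E_k};S)\le\frac{\ell_1+\ell_2}2+C\sqrt\delta .$$

*Step 3: random labels.* Whp, a permutation of $N$ i.i.d. labels is within $2\delta$ of the concatenated labels in normalized norm. The landscape and the law of $G$ are permutation invariant. Changing the labels by this amount changes energies and statistics by at most $C\delta$. As $\delta$ is arbitrary, the lemma follows. ∎

Taking $b^1=b^2$ shows that whp every neighborhood of $\omega$ has free energy at most $\Gamma_m(\omega)+\delta$. Lemma 8 and lower semicontinuity also show that $\Gamma_{k+1}$ is convex in its last coordinate.

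**Lemma 9.** *For an extensive landscape and all $D,\ell$, the set $\mathcal K_m=\{b\in\mathbb R^m:\Gamma_m(D,b)\le\ell\}$ is connected or empty.*

*Proof.* Define $\mathcal K_k$ in the same way. These sets are compact, and $\mathcal K_0$ has at most one point. By (12), the projection $\mathcal K_{k+1}\to\mathcal K_k$ is onto. Its fibers are intervals. If $\mathcal K_{k+1}$ split into two non-empty compact sets, each fiber would lie in one of them, and their projections would split $\mathcal K_k$. Induction concludes. ∎

### C. Proof of Theorem 2

By Theorem 3 and the assumption on the residual, there is $c_0>0$ such that whp $\mathsf F(W)\ge\mathsf F(U)+c_0$. Let
$$\ell_U=\min\{\Gamma_m(\omega):\Lambda(\omega)\le\epsilon\}.$$
Any constant below $\ell_U$ is whp a lower bound for $\mathsf F(U)$. On the other hand, $\mathsf F(0;\mathbb B)$ is bounded by extensivity. So $\mathsf F(0;U)$ is bounded whp by Lemma 1(a), and then so is $\mathsf F(U)$. Hence $\ell_U$ is finite.

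If $\Lambda(\omega)=2\epsilon$, then whp $\mathsf F(W)\le\Gamma_m(\omega)+\delta$. Therefore
$$\Gamma_m\ge\ell_U+c_0\quad\text{on }\{\Lambda=2\epsilon\}.\tag{15}$$

Fix any $\ell\in(\ell_U,\ell_U+c_0)$. Let $A$ be the projection on the $D$ axis of $\{\Gamma_m\le\ell,\ \Lambda\le2\epsilon\}$. Let $B$ be that of $\{\Gamma_m\le\ell,\ \Lambda\ge2\epsilon\}$. Both are compact, $A$ is non-empty, and $A\cup B=\{\Gamma_0\le\ell\}$.

The sets $A$ and $B$ are disjoint. Indeed, at a common value of $D$, Lemma 9 would give a point with $\Gamma_m\le\ell$ and $\Lambda=2\epsilon$, contrary to (15).

By (2) and (6), $\min A>E_*-\eta$. We can thus choose
$$E_*-\eta<D_1<D_2<\min A$$
with $[D_1,D_2]$ disjoint from $B$. By lower semicontinuity, $\Gamma_0>\ell+c$ on this interval for some $c>0$. This gives the lower bound on the band. A minimizer in the definition of $\ell_U$ has $D>D_2$ and value below $\ell$, which gives the upper bound. ∎

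We will use the fact that $\ell$ can be taken arbitrarily close to $\ell_U$.

## V. Application to ℓ₀-norm compressed sensing

### A. Proof of Theorem 1

We must verify the residual assumption and remove the ball. Since $\alpha<1$, the following three standard facts hold whp.

- **(F1)** For each fixed $k<\alpha$, there is $c_k>0$ such that $e(x)\ge c_kD(x)$ whenever $\|x\|_0\le kN$. On each subspace spanned by $x_o$ and $\lfloor kN\rfloor$ coordinate axes, the smallest singular value of $F$ is below a small $u$ with probability at most $(Cu)^{(\alpha-k)N/2}$ [21]. A union bound over supports concludes.
- **(F2)** On $\ker F$, we have $\|x\|_2\le C\|x\|_1/\sqrt N$ [22].
- **(F3)** For fixed small $p>0$, every set of $M+1$ coordinates supports a subspace of dimension at least $pN+1$ on which $\|Fx\|\le Cp\|x\|$, with $C=C(\alpha)$. This follows from the quarter-circle law. Lipschitz spectral statistics concentrate at speed $N^2$ [23], which allows a union bound.

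*Cardinality constraint.* By (F1), choose $K$ so that whp every feasible $x$ with $e(x)\le\rho_o+1$ lies in $\mathbb B$. Apply Theorem 2 to the constraint restricted to $\mathbb B$. Its residual assumption follows from (F1). Since $0\in U$, we have $\ell_U\le\rho_o$, and we can take $\ell+c<\rho_o+1$. The ball then plays no role in assertions 1 and 2.

Assertion 2 and (F1) imply $\ell>0$. If $k\ge\rho_o$, keeping the $\lfloor kN\rfloor$ largest entries of $x_o$ gives residual and error $o(1)$. This proves assertion 3.

*Penalized cost.* Let $p>0$ be small, depending only on $(\alpha,\rho_o,\lambda)$, and put $k=\alpha-p/4$. Choose $K\ge2$ so that whp $\mathbb B$ contains every $x$ with $\|x\|_0\le kN$ and $e(x)\le\lambda\alpha$. Apply Theorem 2 to $\lambda\|x\|_0$ restricted to $\mathbb B\cap\{\|x\|_0\le kN\}$.

We claim that $\ell_U<\lambda k$. Granting this, take $\ell+c<\lambda k$. Every $x\in\mathbb R^N$ of cost below $(\ell+c)N$ then satisfies both restrictions, and assertions 1 and 2 follow.

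To prove the claim, let $x^{(1)}$ minimize the ridge cost $e(x)+p^2\|x\|^2$. Comparison with $x_o$ gives
$$\|x^{(1)}\|\le\|x_o\|,\qquad e(x^{(1)})\le p^2\|x_o\|^2 .$$
Whp $\langle v,x^{(1)}\rangle<2\epsilon$. Otherwise, the segment from a near-minimizer in $U$ to $x^{(1)}$ would meet $\{\langle v,x\rangle=2\epsilon\}$. By strong convexity, the ridge cost there would be lower than its infimum on $U$ by at least $p^2\epsilon^2/\|v\|^2-o(1)$. This contradicts Theorem 3 for the ridge penalty.

Let $x^{(2)}$ be a basic minimizer of $\|x\|_1$ subject to $Fx=Fx^{(1)}$ and $\langle v,x\rangle=\langle v,x^{(1)}\rangle$. It is supported on a set $S$ of $M+1$ coordinates. By (F2) applied to $x^{(2)}-x^{(1)}$, we have $\|x^{(2)}\|\le C$.

We remove further coordinates by a vertex argument as in [24]. Intersect the subspace given by (F3) for $S$ with $v^\perp$. In this space of dimension at least $pN$, take a vertex $u$ of the polytope $\{|u_i|\le|x_i^{(2)}|,\ i\in S\}$. Equality holds on at least $pN$ indices. So one of the vectors $x^{(2)}\pm u$ vanishes on at least $pN/2$ indices of $S$. Call it $x^{(3)}$. Then
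$$\|x^{(3)}\|_0\le(\alpha-p/2)N+1,\qquad e(x^{(3)})\le Cp^2,\qquad\langle v,x^{(3)}\rangle<2\epsilon,$$
where $C$ depends only on $(\alpha,\rho_o)$.

For $p$ small, $x^{(3)}$ is feasible, lies in $U\cup W$, and has cost at most $\lambda(\alpha-p/3)N$. Since whp $\mathsf F(W)\ge\mathsf F(U)$, we get $\ell_U\le\lambda(\alpha-p/3)<\lambda k$. This proves the claim.

Finally, let $k_0=(\rho_o+\alpha)/2$. Assertion 2 and (F1) give $\ell\ge\min(\lambda k_0,\,c_{k_0}E_*/2)$. This exceeds $\lambda\rho_o$, the limiting cost per coordinate of the signal, whenever $\lambda<\lambda_1:=c_{k_0}E_*/(2\rho_o)$. This proves assertion 3. ∎

### B. Varying the temperature and the regularization

Because $W$ does not depend on the landscape, it also obstructs tempering schemes that start with no information on the signal.

Let $\nu$ be a deterministic probability measure on $\mathbb B$. Consider polynomially many levels
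$$\pi_j=e^{-\beta_j\|y-Fx\|_2^2-\lambda_j\|x\|_0}\,\nu,$$
with $(\beta_j,\lambda_j)$ in a fixed bounded subset of $[0,\infty)^2$ and $\pi_0=\nu$. Take weights $w_0=1$ and $0\le w_j\le1/\pi_j(U)$. This includes the usual choice $w_j=1/\pi_j(\mathbb B)$.

**Corollary.** *There is $c'>0$ with the following property. Let a Markov chain on pairs $(j,x)$ preserve $\sum_jw_j\,\delta_j\otimes\pi_j$, start from $j=0$ and $x\sim\nu$, and make steps with $\|x'-x\|\le c'$. Then whp $D(x)>E_*-\eta$ during its first $e^{c'N}$ steps.*

*Proof.* Apply Theorem 3 on a fine finite grid of parameters with $\beta>0$. The log-masses are $CN$-Lipschitz in the parameters, so whp $\pi_j(W)\le e^{-cN/2}\pi_j(U)$ for all $j$.

Given the data, the initial law is dominated by the invariant measure, and so is the law at every later time. The probability of being in $W$ at a given time is thus at most $N^{O(1)}e^{-cN/2}$. The chain starts in $U$ whp, and it cannot jump over $W$ when $c'\|v\|<2\epsilon$. A union bound over times concludes. ∎

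## VI. Conclusion

For Gaussian measurements and Gauss-Bernoulli signals, we proved that the ℓ₀ cost has a barrier in the distance to the signal whenever $\rho_o<\alpha<\alpha_{\rm BO}$. The barrier exists for every regularization strength, and it is an overlap gap whenever the ℓ₀ estimator is more accurate than Bayes-optimal AMP. This gives the connection asked for in [1] throughout the Bayes-optimal hard phase. It does not depend on whether the glassy states are described by one step of replica symmetry breaking.

Several questions remain open. The constants obtained here are not sharp. The threshold predicted in [1] for survey propagation lies slightly above $\alpha_{\rm BO}$, and our results do not cover the interval between the two. Finally, the dynamical statement uses an invariant measure, so it does not apply to annealing schedules far from equilibrium or to general efficient algorithms.
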